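\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\Ea}{E_{\mathrm{avg}}}
\DeclareMathOperator{\round}{round}

\begin{document}
\title{Over-the-Air Federated Learning at a Rate Set by the Channel Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study federated learning over a noisy fading multiple access channel at fixed transmit power. The known guarantee for over-the-air FedSplit requires strongly convex and smooth losses, slows down with the condition number, and has an error floor. We show that the optimal convergence exponent does not depend on the condition number. For every strongly convex and smooth problem, and almost every linear perturbation of it, this exponent equals the exponent at which the channel can compute a single average. A Newton variant of FedSplit approaches it without knowing any curvature constant. For arbitrary convex losses, possibly nonsmooth, the method approaches half of this exponent for almost every translation and linear perturbation. We bound the averaging exponent explicitly, and the bounds meet at high signal-to-noise ratio for on--off fading. We also prove a finite-time linear rate in expectation, with no floor and no condition number, that holds for all convex losses.
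\end{abstract}

\section{Introduction}
In federated learning (FL), edge devices train a common model while keeping their data. Over a wireless uplink, over-the-air computation (AirComp) lets all devices transmit at once and uses the channel to add their signals. The sum is corrupted by noise and fading. We ask how fast the model can converge under these conditions, and whether the limit is set by the losses or by the channel.

For noiseless digital links, Tsitsiklis and Luo \cite{tl} studied quantized gradient and cutting-plane methods. Magn\'usson et al.\ \cite{mag} showed how to preserve linear convergence under quantization. Quantized preconditioners \cite{ali} and compressed Hessians \cite{fednl} reduce the effect of conditioning for smooth losses. The works \cite{vww,gha} bound the bit cost of regression and of convex programs. These results do not treat a noisy shared channel.

For AirComp, the bounds for gradient descent \cite{gbma}, accelerated descent \cite{agma} and a second-order method \cite{yang} contain an error term that persists at fixed power. The stochastic methods of \cite{cotaf,charge} converge at rate $O(1/T)$, and \cite{jmt,jha} give limits for stochastic convex optimization. Our starting point is the work of Xia et al.\ \cite{xia}, who ran FedSplit \cite{pw} over the air. Assuming strong convexity, smoothness and bounded iterates, their Theorem~2 states a bound of the form
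\begin{equation}\label{eq:xia}
\mathbb E[F(\hat\bt^T)]-F^*\le C_1\Big(1-\frac{2}{\sqrt\kappa+1}\Big)^{2T}+C_2 .
\end{equation}
Here $\kappa$ is the condition number, and the floor $C_2>0$ comes from noise and partial participation.

In this paper, we remove the floor and the dependence of the rate on $\kappa$, and we identify the best possible exponent. It is the exponent of the easiest learning problem, the averaging of fixed vectors. The main observation is that the FedSplit fixed-point equation is Lipschitz. For almost every perturbation of any convex problem, it is therefore differentiable and nondegenerate at its solution. One linear model, learned once, then predicts the equation at all smaller scales, and nearly every transmitted bit becomes a new correct bit of the solution.

We use several known ideas. Generic nondegeneracy through proximal maps appears in \cite{rock,dl}, and Newton-type acceleration of splitting methods in \cite{tp}. Lattice computation of sums and its successive refinement are due to Nazer and Gastpar \cite{ng}, and our counting argument is in the style of \cite{oe}. We combine partial sums as in gradient coding \cite{jm}, and correct errors by rewinding as in \cite{sch}. The cutting-plane stage of our finite-time result builds on \cite{tl,vww}.

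\emph{Notations}: $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B$ is the unit ball. For $\bm z=(\bm z_1,\dots,\bm z_N)$, $\bar{\bm z}$ is the mean of the blocks. The map $\round$ rounds each coordinate to a nearest integer, and $\mathbb F_q$ is the field of integers modulo a prime $q$. ``Almost every'' refers to Lebesgue measure.

\section{System Model and Problem Formulation}
\subsection{Federated Optimization}
Device $n\in\{1,\dots,N\}$ holds a convex loss $f_n:\mathbb R^d\to\mathbb R$. We call $(f_1,\dots,f_N)$ an \emph{instance}. The server seeks a minimizer $\bt^*$ of
\[
F(\bt)=\sum_{n=1}^N f_n(\bt),\qquad F^*=F(\bt^*).
\]

\subsection{FedSplit}
Let $\Pi_n(\bm z_n)=\arg\min_{\bm x}\{f_n(\bm x)+\frac12\|\bm x-\bm z_n\|^2\}$. This map is $1$-Lipschitz. With $\bm v_n=2\Pi_n(\bm z_n)-\bm z_n$, FedSplit is the nonexpansive iteration $\bm z_n\leftarrow2\bar{\bm v}-\bm v_n$. Its average with the identity is the firmly nonexpansive map
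\begin{equation}\label{eq:T}
(\mathcal T\bm z)_n=\bm z_n+\bar{\bm v}-\Pi_n(\bm z_n).
\end{equation}
For $\bm u=(\bm z,\bt)\in\mathbb R^{(N+1)d}$, define the residual
\[
\Psi(\bm u)=\Big(\big(\Pi_n(\bm z_n)-\bt\big)_{n\le N},\ \sum_n(\bm z_n-\bt)\Big).
\]
It vanishes exactly when the vectors $\bm z_n-\bt$ lie in $\partial f_n(\bt)$ and sum to zero. Thus $\bt$ minimizes $F$ if and only if $\Psi(\bm z,\bt)=0$ for some $\bm z$, and then $\bt=\bar{\bm z}$.

If $\bm\varrho=\mathcal T\bm z-\bm z$, then $\Pi_n(\bm z_n)-\bar{\bm z}=2\bar{\bm\varrho}-\bm\varrho_n$. The right side is a reflection of $\bm\varrho$, so
\begin{equation}\label{eq:res}
\|\Psi(\bm z,\bar{\bm z})\|=\|\mathcal T\bm z-\bm z\|.
\end{equation}

\subsection{Communication Protocol}
We use the channel of \cite{xia}. In round $t$, a set $\mathcal B^t$ of devices may transmit, and the server receives
\[
\bm y^t=\sum_{n\in\mathcal B^t}h_n^t\bm x_n^t+\bm w^t\in\mathbb C^d,
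\]
where the $\bm w^t\sim\mathcal{CN}(0,\sigma_w^2\mathbf I)$ are independent. All parties know the current state $(\bm h^t,\mathcal B^t)$. The downlink is error-free, and we also use it to share randomness. For every input and every sequence of states we require
\[
\mathbb E\|\bm x_n^t\|^2\le P_0,
\]
where the expectation is over the noise and the randomization.

A \emph{scheme} specifies, for each horizon $T$, arbitrary causal encoders and an output $\hat\bt^T$. It \emph{attains exponent $E$} on an instance if
\begin{equation}\label{eq:exp}
\Pr\big(\|\hat\bt^T-\bt^*\|>e^{-ET}\big)\to0\quad(T\to\infty).
\end{equation}

Our benchmark is averaging. Give the devices independent vectors $\bm a_n$, uniform on $[0,1]^d$. Let $\Ea$ be the supremum of all $E$ for which some scheme estimates $\sum_n\bm a_n$ within $e^{-ET}$ with probability tending to one. It depends only on $N$, $d$ and the channel.

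We describe algorithms as deterministic \emph{sum protocols}. In one \emph{query}, each device computes a vector in $\mathbb F_q^d$ from its loss and the earlier answers. The answer is the sum of these vectors, and it is public. If a rule is undefined, a fixed default is used. Lemma~\ref{lem:rewind} below runs any sum protocol over the noisy channel.

\subsection{AirComp Based Newton--FedSplit Algorithm}\label{sec:alg}
The parameters are a prime $q>9Nd$, a budget of $K$ queries, and $k\in\{0,d\}$. The choice $k=d$ is for nonsmooth losses. Put
\[
m=\lceil\sqrt K\rceil,\qquad \beta=9Nd/q,\qquad r_j=m^{-1/3}\beta^j .
\]

\emph{1) Warm-up.} A device \emph{publishes} a number by clipping it to $[-m,m]$, rounding it to a multiple of $m^{-2}$, and sending its digits while the others send zero. Starting from $\bm z=0$, run $m$ iterations of \eqref{eq:T}, using the published $\bm v_n$. Publish the result, call it $\bm z^0$, and set $\bm u^0=(\bm z^0,\bar{\bm z}^0)$. Device $n$ forms the matrix with columns
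\[
\big(\Pi_n(\bm z_n^0+r_0\bm e_i)-\Pi_n(\bm z_n^0)\big)/r_0,\qquad i\le d,
\]
and publishes its symmetric part. Call the published matrix $\hat{\mathbf J}_n$, and let $\hat{\mathbf J}=\operatorname{diag}(\hat{\mathbf J}_1,\dots,\hat{\mathbf J}_N)$.

\emph{2) Linear model.} Define
\begin{align*}
\hat{\mathbf D}\bm u&=\Big((\hat{\mathbf J}_n\bm z_n-\bt)_{n\le N},\ \sum_n(\bm z_n-\bt)\Big),\\
\bm b_n(\bm z_n)&=\hat{\mathbf J}_n\bm z_n-\Pi_n(\bm z_n),
\end{align*}
so that $\Psi(\bm u)=\hat{\mathbf D}\bm u-(\bm b(\bm z),0)$. Let the columns of $\mathbf U$ be orthonormal eigenvectors of $\hat{\mathbf J}$ for its $k$ smallest eigenvalues, each supported on one block. Only the $d+k$ coordinates $\mathbf S\bm u=(\bt,\mathbf U^\top\bm z)$ will be communicated. Define public matrices $\mathbf M_n$ and a linear map $\mathcal G$ by
\begin{align*}
\textstyle\sum_n\mathbf M_n\bm b_n&=\mathbf S\hat{\mathbf D}^{-1}(\bm b,0),\\
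\mathcal G(\bm b,(\bt,\bm\xi))&=(\hat{\mathbf J}+\mathbf U\mathbf U^\top)^{-1}\big(\bm b+(\bt,\dots,\bt)+\mathbf U\bm\xi\big).
\end{align*}
Since $\hat{\mathbf J}+\mathbf U\mathbf U^\top$ is block diagonal, block $n$ of $\mathcal G$ depends on $\bm b$ only through $\bm b_n$.

\emph{3) Refinement.} Set $\bm\phi^0=\mathbf S\bm u^0$ and $\delta_j=r_{j+1}/(2Nd)$. For $j=0,1,\dots$, until the budget is spent:
\begin{itemize}
\item Device $n$ sends $\round(\mathbf M_n\bm b_n(\bm z_n^j)/\delta_j)$ modulo $q$. This takes $1+k/d$ queries.
\item The server finds the integer vector that is congruent to the answer and closest to $\bm\phi^j/\delta_j$. Multiplying it by $\delta_j$ gives $\bm\phi^{j+1}$.
\item The devices compute $\bm z^{j+1}=\mathcal G(\bm b(\bm z^j),\bm\phi^{j+1})$ locally.
\end{itemize}
The output is the $\bt$-component of the last $\bm\phi^j$.

\section{Convergence Analysis}
We first describe the instances on which the algorithm is fast and show that they are generic. We then give the optimal exponent and a finite-time bound for all instances.

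\subsection{Preliminaries}
\begin{ass}\label{a1}
Each $f_n$ is convex, and $F$ has a minimizer.
\end{ass}
\begin{ass}\label{a2}
The states are i.i.d.\ over rounds and independent of the noise. For each $n$, $\Pr(n\in\mathcal B^t)\ge p>0$, and $|h_n^t|\ge\gamma>0$ whenever $n\in\mathcal B^t$.
\end{ass}
Assumption~\ref{a2} covers threshold selection. It also covers the uniform selection of $B$ devices in \cite{xia}, with $p=B/N$. We write
\[
s=\frac{\gamma^2P_0}{d\sigma_w^2},\qquad
R(s)=\begin{cases}\ln s,&s\ge e,\\ s/e,&s<e.\end{cases}
\]

\begin{defn}
An instance is \emph{regular} if $\Psi$ has a zero $\bm u^*=(\bm z^*,\bt^*)$ at which it is differentiable with invertible derivative. It is \emph{kink-free} if, in addition, every $\mathbf J_n=D\Pi_n(\bm z_n^*)$ is invertible.
\end{defn}
Differentiability is required at one point only.

\begin{prop}\label{prop}
(a) Let every $f_n$ be strongly convex and smooth. If every $\nabla f_n$ is differentiable at $\bt^*$, the instance is kink-free. In any case, the instance with losses $f_n(\bt)+\bm c_n^\top\bt$ is kink-free for almost every $\bm c$.

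(b) Let the $f_n$ be arbitrary convex functions. For almost every $(\bm a,\bm c)$, the instance with losses $f_n(\bt-\bm a_n)+\bm c_n^\top\bt$ is regular whenever it has a minimizer.
\end{prop}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\subsection{Main Results}
\begin{thm}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item For every $0<E<\Ea$, one scheme attains exponent $E$ on all kink-free instances, and one scheme attains $E/2$ on all regular instances. The schemes use no prior information about the losses, and the probability in \eqref{eq:exp} decays exponentially.
\item Fix any strongly convex and smooth $f_1,\dots,f_N$, known to all parties, and any $\sigma>0$. Suppose a scheme attains $E$ on the losses $f_n(\bt)+\bm c_n^\top\bt$ for almost every $\bm c\in[0,\sigma]^{Nd}$. Then $E\le\Ea$.
\item We have $pR(s)\le\Ea\le E_{\mathrm{up}}$, where
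\[
E_{\mathrm{up}}=\min_n\mathbb E\Big[\mathbf 1_{\{n\in\mathcal B^t\}}\ln\Big(1+\frac{|h_n^t|^2P_0}{d\sigma_w^2}\Big)\Big].
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:t1}.
\end{proof}

\emph{Remark 1}: Take any losses allowed in \cite{xia}. By Proposition~\ref{prop}(a) and parts 1 and 2, the supremum of the exponents attainable on almost all their small linear perturbations is exactly $\Ea$, whatever $\kappa$ is. For twice differentiable losses, part 1 needs no perturbation. In comparison, the first term of \eqref{eq:xia} corresponds to the exponent $\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\approx2/\sqrt\kappa$.

\emph{Remark 2}: For on--off fading, $|h_n^t|=\gamma$ on $\mathcal B^t$ and each device is on with probability $p$. Then $E_{\mathrm{up}}=p\ln(1+s)$. The bounds of part 3 are within a factor $e$ for all $s$, and within an additive $p/s$ for $s\ge e$, for every $N$ and $d$.

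Theorem~\ref{t1} is asymptotic. The next result uses the criterion of \eqref{eq:xia} and covers every horizon and every convex instance.

\begin{thm}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose the parties know a convex body $\Theta\ni\bt^*$ and a positive $V\ge\sum_n(\max_\Theta f_n-\min_\Theta f_n)$. Put
\[
\lambda=5\log_2(8Nd),\qquad
\tau=\frac{16\lambda^3}{p}\max\Big\{1,\frac{4\lambda}{s}\Big\}.
\]
There is a scheme such that, for all $T$,
\begin{equation}\label{eq:finite}
\mathbb E[F(\hat\bt^T)]-F^*\le180\,d^2V e^{-T/(d\tau)}.
\end{equation}
On each regular instance, the same scheme satisfies $\mathbb E[F(\hat\bt^T)]-F^*\le Ve^{-T/\tau}$ for all sufficiently large $T$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:t2}.
\end{proof}

\emph{Remark 3}: The bound \eqref{eq:finite} needs no strong convexity, smoothness or bound on the iterates, and it has no floor. Its rate is slower than that of the first term of \eqref{eq:xia} when $\sqrt\kappa\ll d\tau$.

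\emph{Remark 4}: Our schemes use superposition and channel inversion as in \cite{xia}, but their encoders are nonlinear. We count communication only. The horizon at which the faster rates set in depends on the instance, and we do not bound it. The code behind part 3 may need a block length exponential in $N$. We do not claim that the factor $1/2$ in part 1 is necessary.

\section{Numerical Illustration}
We evaluate the bounds and report no simulations. The experiments of \cite{xia} use full-rank least squares with $N=100$, $d=6$, $\gamma=0.5$ and $\kappa$ up to $10^4$. These instances are kink-free. Take unit-variance Rayleigh fading and $P_0/(d\sigma_w^2)=100$. Then $p=e^{-1/4}$ and $s=25$, and Jensen's inequality gives $E_{\mathrm{up}}\le p\ln126$. Hence
\[
2.50\le\Ea\le3.77 .
\]
At $\kappa=10^4$, the exponent guaranteed for FedSplit is about $0.02$, even on a perfect channel.

\section{Conclusion}
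For generic strongly convex and smooth problems, over-the-air FL has exactly the convergence exponent of over-the-air averaging. Generic nonsmooth convex problems retain at least half of it. Every convex problem with known bounds $\Theta$ and $V$ admits a linear rate with no floor. It remains open to bound the onset of the optimal rate for randomly perturbed losses.

\appendices
\section{Proof of Proposition \ref{prop}}\label{app:prop}
We use Rademacher's theorem and the area formula \cite{eg}. A Lipschitz map $\Phi:\mathbb R^l\to\mathbb R^l$ is differentiable almost everywhere, and $\operatorname{vol}\Phi(Z)\le\int_Z|\det D\Phi|$ for measurable $Z$.

(a) Let $\mathbf H_n$ be the derivative of $\nabla f_n$ at $\bt^*$. It is positive definite. Put $\bm z_n^*=\bt^*+\nabla f_n(\bt^*)$. For $\bm x=\Pi_n(\bm z_n)$ we have $\|\bm x-\bt^*\|\le\|\bm z_n-\bm z_n^*\|$ and
\[
\bm z_n-\bm z_n^*=(\mathbf I+\mathbf H_n)(\bm x-\bt^*)+o(\|\bm x-\bt^*\|).
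\]
So $\Pi_n$ is differentiable at $\bm z_n^*$, with $\mathbf J_n=(\mathbf I+\mathbf H_n)^{-1}$. A vector $(\bm\zeta,\bm\vartheta)$ in the kernel of $D\Psi(\bm u^*)$ satisfies $\bm\zeta_n=(\mathbf I+\mathbf H_n)\bm\vartheta$ and $\sum_n\mathbf H_n\bm\vartheta=0$. It is therefore zero.

Now let $Z$ be the null set on which some $\nabla f_n$ is not differentiable. The perturbed minimizer solves $\nabla F(\bt)=-\sum_n\bm c_n$. It lies in $Z$ only if $-\sum_n\bm c_n$ lies in the null set $\nabla F(Z)$.

(b) The perturbed proximal map is $\bm z_n\mapsto\bm a_n+\Pi_n(\bm z_n')$, where $\bm z_n'=\bm z_n-\bm a_n-\bm c_n$. So the perturbed residual is
\[
\Psi(\bm z',\bt)+\bm\omega,\qquad
\bm\omega=\Big(\bm a_1,\dots,\bm a_N,\sum_n(\bm a_n+\bm c_n)\Big).
\]
Let $Z$ be the set where the Lipschitz map $\Psi$ has no derivative or a singular one. Then $\Psi(Z)$ is null. The linear map $(\bm a,\bm c)\mapsto\bm\omega$ is onto, so $-\bm\omega\notin\Psi(Z)$ for almost every $(\bm a,\bm c)$. In that case the perturbed residual has an invertible derivative at each of its zeros. A zero exists whenever a minimizer does. \qed

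\section{Proof of Theorem \ref{t1}}\label{app:t1}
\subsection{The Algorithm with Exact Answers}
\begin{lem}\label{lem:newton}
Fix $q>9Nd$ and a regular instance. Take $k=d$, or take $k=0$ if the instance is kink-free. With correct answers, the output of Section~\ref{sec:alg} satisfies
\[
\|\hat\bt-\bt^*\|\le\beta^{Kd/(d+k)-o(K)}\qquad(K\to\infty).
\]
\end{lem}
\begin{proof}
Constants may depend on the instance. The warm-up takes $O(m\log m)=o(K)$ queries.

\emph{Warm-up accuracy.} Near $\bm u^*$, regularity gives
\begin{equation}\label{eq:eb}
\|\Psi(\bm u)\|\ge c\|\bm u-\bm u^*\|
\end{equation}
for some $c>0$. By \eqref{eq:res}, $\bm z^*$ is an isolated fixed point of $\mathcal T$. The fixed-point set of a firmly nonexpansive map on $\mathbb R^l$ is convex, and if it is nonempty the iterates converge to one of its points \cite{bc}. So $\bm z^*$ is the only fixed point, and $\bm\zeta^i=\mathcal T^i0$ converges to it.

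The norms $\|\bm\zeta^{i+1}-\bm\zeta^i\|$ are nonincreasing. By firm nonexpansiveness, their squares sum to at most $\|\bm z^*\|^2$. Hence \eqref{eq:res} and \eqref{eq:eb} give $\|\bm\zeta^m-\bm z^*\|=O(m^{-1/2})$.

As long as nothing is clipped, the rounded iterate after $i$ steps is within $i\sqrt{Nd}\,m^{-2}$ of $\bm\zeta^i$. The $\bm\zeta^i$ are bounded, so by induction nothing is clipped for large $m$. Thus $\|\bm u^0-\bm u^*\|=O(m^{-1/2})\le r_0$ for large $K$.

\emph{The linear model.} The finite differences use points within $2r_0$ of $\bm z_n^*$. Differentiability at $\bm z_n^*$ shows that they converge to the columns of $\mathbf J_n$. Also $\mathbf J_n$ is symmetric and positive semidefinite, since $\Pi_n$ is the gradient of a convex function. Therefore $\hat{\mathbf J}_n\to\mathbf J_n$ and $\hat{\mathbf D}\to D\Psi(\bm u^*)$.

If $\bm\zeta_n\in\ker\mathbf J_n$ and $\sum_n\bm\zeta_n=0$, then $(\bm\zeta,0)\in\ker D\Psi(\bm u^*)$, so $\bm\zeta=0$. It follows that $\sum_n\dim\ker\mathbf J_n\le d$. In both cases of the lemma, $\operatorname{diag}(\mathbf J_n)$ thus has at most $k$ zero eigenvalues. Adding $\mathbf U\mathbf U^\top$ raises the $k$ smallest eigenvalues of $\hat{\mathbf J}$ by one. So the eigenvalues of $\hat{\mathbf J}+\mathbf U\mathbf U^\top$ stay bounded away from zero.

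Consequently there is $C\ge1$ such that, for all large $K$,
\[
\|\hat{\mathbf D}^{-1}\|\le C,\qquad
\|\mathcal G(\bm b,\bm\phi)\|\le C(\|\bm b\|+\|\bm\phi\|).
\]
Since $r_0\to0$ and $\hat{\mathbf J}_n\to\mathbf J_n$, for large $K$ we also have
\begin{equation}\label{eq:flat}
\|\bm b(\bm z)-\bm b(\bm z^*)\|\le\frac{\beta}{4C^2}\|\bm z-\bm z^*\|
\end{equation}
whenever $\|\bm z-\bm z^*\|\le2Cr_0$.

\emph{Refinement.} Put $\bm\phi^*=\mathbf S\bm u^*$. From $\hat{\mathbf D}\bm u^*=(\bm b(\bm z^*),0)$ we get
\[
\bm\phi^*=\sum_n\mathbf M_n\bm b_n(\bm z_n^*),\qquad
\bm z^*=\mathcal G(\bm b(\bm z^*),\bm\phi^*).
\]
We claim that $\|\bm\phi^j-\bm\phi^*\|\le r_j$ and $\|\bm z^j-\bm z^*\|\le2Cr_j$. This holds for $j=0$, since $\|\mathbf S\|\le1$.

Assume it for $j$. By \eqref{eq:flat}, $\|\bm b(\bm z^j)-\bm b(\bm z^*)\|\le r_{j+1}/(2C)$. So $\sum_n\mathbf M_n\bm b_n(\bm z_n^j)$ is within $r_{j+1}/2$ of $\bm\phi^*$. Let $\bm\iota$ be the integer sum of the rounded vectors, before reduction modulo $q$. Rounding contributes at most $N\sqrt{2d}\,\delta_j/2\le r_{j+1}/2$, so $\|\delta_j\bm\iota-\bm\phi^*\|\le r_{j+1}$. Therefore
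\[
\|\bm\iota-\bm\phi^j/\delta_j\|\le2r_j/\delta_j=4q/9<q/2 .
\]
The server thus recovers $\bm\iota$, and $\bm\phi^{j+1}=\delta_j\bm\iota$. Finally, $\|\bm z^{j+1}-\bm z^*\|\le r_{j+1}/2+Cr_{j+1}\le2Cr_{j+1}$. This proves the claim, and each iteration takes $(d+k)/d$ queries.
\end{proof}

\subsection{Correcting Wrong Answers}
A \emph{$(W,\delta)$-link} answers one query in $W$ rounds within the power constraint. Its error probability is at most $\delta$, for all inputs and conditionally on the past. We group queries into \emph{steps} of $Q$ queries.

\begin{lem}\label{lem:rewind}
Let $0<\eta<1/2$, and suppose a $(W,\delta)$-link satisfies $(Q+1)\delta+1/q\le\eta/3$. Put $M=\lfloor T/((Q+1)W)\rfloor$. Any sum protocol can be run for $T$ rounds so that, with probability at least $1-e^{-\eta M/3}$, the server holds the correct answers to its first $\lceil(1-2\eta)M\rceil$ steps.
\end{lem}
\begin{proof}
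Pad the protocol with dummy steps if needed. The parties keep a public record $\bm\rho$ of answers. Let $\bm m_n(\bm\rho)$ list the vectors that device $n$ would send at each recorded query, given the preceding recorded answers. The record is correct if and only if $\bm\rho=\sum_n\bm m_n(\bm\rho)$, as one sees from its first wrong answer.

Run $M$ frames of $Q+1$ queries. In each frame, draw a fresh public uniform vector $\bm\chi$ over $\mathbb F_q$, and use one query to add the numbers $\bm\chi^\top\bm m_n(\bm\rho)$. If the result equals $\bm\chi^\top\bm\rho$, execute and append the next step. Otherwise delete the last step, if there is one.

Call a frame bad if the link errs, or if the record is wrong but $\bm\chi^\top\bm\rho=\sum_n\bm\chi^\top\bm m_n(\bm\rho)$. Given the past, this has probability at most $\eta/3$.

Let $\Phi$ be the number of steps in the longest correct prefix of the record, minus the number of its remaining steps. A good frame raises $\Phi$ by one, and a bad frame lowers it by at most one. With $Z$ bad frames, $\Phi\ge M-2Z$. Markov's inequality for $2^Z$ gives
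\[
\Pr(Z>\eta M)\le(1+\eta/3)^M2^{-\eta M}\le e^{-\eta M/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Part 1}
Fix $E<E'<\Ea$ and an averaging scheme with exponent $E'$. For large $W$, Bertrand's postulate gives a prime $q\in[e^{E'W}/8,e^{E'W}/3]$.

To add vectors $\bm m_n\in\mathbb F_q^d$, draw independent public dithers $\bm\psi_n$, uniform on $[0,1]^d$. Run the averaging scheme for $W$ rounds on
\[
\bm a_n=(\bm m_n/q+\bm\psi_n)\bmod1 .
\]
These inputs are independent and uniform. If the estimate $\hat{\bm a}$ is within $e^{-E'W}$ of their sum, then
\[
\round\Big(q\Big(\hat{\bm a}-\sum_n\bm\psi_n\Big)\Big)\equiv\sum_n\bm m_n\pmod q.
\]
This is a $(W,\delta)$-link with $\delta\to0$ as $W\to\infty$.

Choose $\eta$ small, then $Q$ large, and then $W$ large, so that Lemma~\ref{lem:rewind} applies, $q>9Nd$, and
\[
(1-2\eta)\frac{Q}{Q+1}\Big(E'-\frac{\ln(72Nd)}{W}\Big)>E .
\]
None of these choices depends on the losses or on $T$. Run the algorithm with $K=Q\lceil(1-2\eta)M\rceil$, and compute the output from the first $K$ recorded answers. Since $\ln(1/\beta)\ge E'W-\ln(72Nd)$, Lemma~\ref{lem:newton} gives exponent $E$ for $k=0$ and $E/2$ for $k=d$. For large $T$, the failure probability is at most $e^{-\eta M/3}$. \qed

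\subsection{Proof of Part 2}
Given averaging inputs $\bm a_n$, run the scheme with $\bm c_n=\sigma\bm a_n$. By dominated convergence, its error is at most $e^{-ET}$ with probability tending to one. The perturbed minimizer solves $\nabla F(\bt)=-\sigma\sum_n\bm a_n$. If $\nabla F$ is $L$-Lipschitz, then $-\nabla F(\hat\bt^T)/\sigma$ is within $(L/\sigma)e^{-ET}$ of $\sum_n\bm a_n$ on this event. So averaging attains every exponent below $E$. \qed

\subsection{Proof of Part 3}
\emph{Upper bound.} Suppose averaging attains $E>0$, and fix $n$. Condition on the other inputs, the states and all randomization. The server can then estimate $\bm a_n$ within $e^{-ET}$ with probability $1-o(1)$. An estimate independent of $\bm a_n$ does so with probability at most $(2e^{-ET})^d$. By data processing, the conditional mutual information between $\bm a_n$ and the channel outputs is at least $(1-o(1))dET$.

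Given also the earlier outputs, the signals of the other devices in round $t$ are known. By the Gaussian entropy bound and Jensen's inequality, round $t$ contributes at most
\[
d\,\mathbb E\big[\mathbf 1_{\{n\in\mathcal B^t\}}\ln(1+|h_n^t|^2P_0/(d\sigma_w^2))\big].
\]
The chain rule gives $E\le E_{\mathrm{up}}$.

\emph{A code for a fixed set of devices.} Put $\alpha=\min\{1,s/e\}$ and $s'=s/\alpha$, so that $R(s)=\alpha\ln s'$. Fix $0<\rho<\frac12\ln s'$ and a prime $q\in[T,2T]$. Consider the real channel
\[
\bm y=\sum_{n\in S}\bm x_n+\bm w,\quad \bm w\sim\mathcal N(0,\mathbf I_l),\quad\|\bm x_n\|^2\le ls',
\]
where $l$ grows proportionally to $T$. We show that it can add vectors $\bm m_n\in\mathbb F_q^{k'}$, with $k'=\lfloor\rho l/\ln q\rfloor$ and error probability $o(1)$.

Choose $\epsilon\in(0,1)$ with $\ln\frac{\sqrt{s'}-\epsilon}{1+2\epsilon}>\rho$, and let $v=\operatorname{vol}(\sqrt l\,\mathbb B)/\epsilon^l$. Compare each point of $\epsilon\mathbb Z^l$ with the cube of side $\epsilon$ around it. The ball of radius $\sqrt{ls'}$ contains at least $A_1=v(\sqrt{s'}-\epsilon)^l$ lattice points. Any ball of radius $(1+\epsilon)\sqrt l$ contains at most $A_2=v(1+2\epsilon)^l$.

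Choose an integer $r$ with $lA_2\le q^r<qlA_2$. Draw public, independent, uniform $\mathbf G\in\mathbb F_q^{(k'+r)\times l}$ and $\bm\psi_n\in\mathbb F_q^{k'+r}$. Device $n$ sends $\epsilon\bm\iota_n$, where $\bm\iota_n\in\mathbb Z^l$ satisfies
\[
\|\epsilon\bm\iota_n\|^2\le ls',\qquad\mathbf G\bm\iota_n=(\bm m_n,0)+\bm\psi_n .
\]
It sends zero if there is no solution. For large $T$, the integer vectors obeying the norm bound are distinct modulo $q$. The events that they solve the equation are then pairwise independent, each with probability $q^{-k'-r}$. By Chebyshev's inequality, there is no solution with probability at most $q^{k'+r}/A_1=o(1)$.

The server looks for $\bm\iota\in\mathbb Z^l$ such that $\|\bm y-\epsilon\bm\iota\|\le(1+\epsilon)\sqrt l$ and the last $r$ entries of $\mathbf G\bm\iota-\sum_n\bm\psi_n$ vanish. It outputs the first $k'$ entries. With probability $1-o(1)$, all encoders succeed and $\|\bm w\|\le(1+\epsilon)\sqrt l$. Then $\sum_n\bm\iota_n$ qualifies and gives the correct sum.

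Any other candidate differs from it by some $\bm\iota'\ne0$ with $\|\bm w-\epsilon\bm\iota'\|\le(1+\epsilon)\sqrt l$, and the last $r$ rows of $\mathbf G$ annihilate $\bm\iota'$. Such an $\bm\iota'$ has norm $O(\sqrt l)$, so it is nonzero modulo $q$. Since $\bm w$ and $\mathbf G$ are independent, one exists with probability at most $A_2q^{-r}\le1/l$.

\emph{Combining the sets.} Fix $\eta\in(0,1)$. For each nonempty $S$ with $p_S=\Pr(\mathcal B^t=S)>0$, reserve the first $T_S=\lfloor(1-\eta)p_ST\rfloor$ rounds in which $\mathcal B^t=S$. All reserved rounds occur by time $T$ with probability $1-o(1)$.

Invert the channel and normalize the real noise variance to one. The power constraint then allows expected energy $2ds$ per round. Place the code of length $l_S=\lfloor2d\alpha T_S\rfloor$ on the $2dT_S$ real coordinates by a public uniform injection. The expected energy per round is at most $l_Ss'/T_S\le2ds$, as required. This provides $k_S=\lfloor\rho l_S/\ln q\rfloor$ positions in which the devices of $S$ add symbols of $\mathbb F_q$.

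Each device has access to at least $k_0=\min_n\sum_{S\ni n}k_S$ positions, and
\[
k_0\ln q\ge(1-\eta-o(1))\,2\alpha\rho\,p\,dT .
\]
For large $T$ there are fewer than $q$ positions in total. Take a Vandermonde matrix $\mathbf V$ over $\mathbb F_q$ with $k_0$ rows and one column per position. Any $k_0$ of its columns are independent. So device $n$ can write any message in $\mathbb F_q^{k_0}$ as $\mathbf V\bm\xi_n$, with $\bm\xi_n$ supported on its own positions. The server decodes $\sum_n\bm\xi_n$ and applies $\mathbf V$ to obtain the sum of the messages.

Let the message consist of the first $\lfloor k_0/d\rfloor$ digits of each coordinate of $\bm a_n$ in base $\lfloor q/N\rfloor$. The digit sums are below $q$, so the server learns $\sum_n\bm a_n$ within $N\sqrt d\,\lfloor q/N\rfloor^{-\lfloor k_0/d\rfloor}$. Hence $\Ea\ge(1-\eta)2\alpha\rho p$. Let $\eta\to0$ and $\rho\to\frac12\ln s'$. \qed

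\section{Proof of Theorem \ref{t2}}\label{app:t2}
Put $H=3200Nd^5$ and $Q=\lceil\log_2(N+1)\rceil+1$. Fix a prime $q\in(2NH,4NH]$. One query then adds integer vectors with entries in $[-H,H]$ exactly. Note that $\lambda\ge15$, $Q+1\le\lambda/5$ and $\lceil\log_2q\rceil\le\lambda$.

\subsection{A Cutting-Plane Protocol}
\begin{lem}\label{lem:cut}
There is a sum protocol whose output $\bm\vartheta\in\Theta$ after $i$ steps satisfies $F(\bm\vartheta)-F^*\le160d^2V2^{-i/(8d)}$.
\end{lem}
\begin{proof}
For a convex body $\mathcal K$, let $\bm x+\mathbf A\mathbb B$, with $\mathbf A\succ0$, be its inscribed ellipsoid of largest volume. Call this volume $w(\mathcal K)$. We use two facts. First, $\mathcal K\subseteq\bm x+d\mathbf A\mathbb B$ \cite{john}. Second, intersecting $\mathcal K$ with a halfspace whose boundary contains $\bm x$ multiplies $w$ by at most $0.85$ \cite{kha}.

Put $\|\bm v\|_*=d\|\mathbf A\bm v\|$, so that $|\bm v^\top(\bm y-\bm x)|\le\|\bm v\|_*$ on $\mathcal K$. To \emph{cut with} $\bm v\ne0$ is to replace $\mathcal K$ by
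\[
\mathcal K'=\{\bm y\in\mathcal K:\bm v^\top(\bm y-\bm x)\le\|\bm v\|_*/(20d^2)\}.
\]
Shrink $\mathcal K'$ by the factor $1+1/(20d)$ toward the point $\bm x-\mathbf A^2\bm v/\|\mathbf A\bm v\|$ of $\mathcal K$. The image lies in $\{\bm y\in\mathcal K:\bm v^\top(\bm y-\bm x)\le0\}$. Hence
\begin{equation}\label{eq:vol}
w(\mathcal K')\le0.85e^{1/20}w(\mathcal K)\le0.9\,w(\mathcal K).
\end{equation}

\emph{Protocol.} Let $\nu=1/(160d^2)$. Start with $\mathcal K=\Theta$, $\Delta=V/\nu$ and any $\bm\vartheta\in\Theta$. Device $n$ keeps a vector $\bm\mu_n$, initially zero, and $\sum_n\bm\mu_n$ is public.

In each step, put $\delta_0=\Delta/(80Nd^4)$ and $[\bm v]=\delta_0\mathbf A^{-1}\round(\mathbf A\bm v/\delta_0)$. Then $\|[\bm v]-\bm v\|_*\le\nu\Delta/N$. If $\|\bm v\|_*\le40d^2\Delta$, the rounded integers lie in $[-H,H]$.

Device $n$ picks $\bm g_n\in\partial f_n(\bm x)$ by a fixed rule and sets $\bm d_n=\bm g_n-\bm\mu_n$. It is \emph{steep} if $\|\bm d_n\|_*>40d^2\Delta$. Binary search with $Q-1$ counting queries finds the first steep device, or shows that there is none. The last query is used as follows.
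\begin{itemize}
\item If $n$ is the first steep device, it alone sends $\bm v=[40d^2\Delta\,\bm d_n/\|\bm d_n\|_*]$. Cut with $\bm v$.
\item If no device is steep, compute $\bm v=\sum_n(\bm\mu_n+[\bm d_n])$. If $\|\bm v\|_*>\Delta/4$, cut with $\bm v$. Otherwise \emph{accept}: set $\bm\mu_n\leftarrow\bm\mu_n+[\bm d_n]$, $\bm\vartheta\leftarrow\bm x$ and $\Delta\leftarrow\Delta/2$.
\end{itemize}

\emph{Invariants.} We maintain two properties.
\begin{itemize}
\item[(i)] $\mathcal K$ contains $\mathcal L=\{\bm y\in\Theta:F(\bm y)\le F^*+\nu\Delta\}$.
\item[(ii)] There are affine functions $l_n$ with gradients $\bm\mu_n$ such that $l_n\le f_n$ and $\sum_nl_n\ge F(\bm\vartheta)-\Delta$ on $\mathcal K$.
\end{itemize}
Initially both hold, with $l_n=\min_\Theta f_n$. Cuts preserve (ii), and acceptance preserves (i). We check the remaining cases.

Let $\bm y\in\mathcal L$. Each $f_n-l_n$ is nonnegative on $\mathcal K$ and has subgradient $\bm d_n$ at $\bm x$. Thus
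\[
\bm d_n^\top(\bm y-\bm x)\le\sum_{n'}(f_{n'}-l_{n'})(\bm y)\le(1+\nu)\Delta .
\]
In a steep step this gives $\bm v^\top(\bm y-\bm x)\le(1+2\nu)\Delta$, while $\|\bm v\|_*/(20d^2)\ge1.9\Delta$. So $\bm y$ survives the cut.

If no device is steep, then $\|\bm v-\sum_n\bm g_n\|_*\le\nu\Delta$. Hence
\[
\bm v^\top(\bm y-\bm x)\le F(\bm y)-F(\bm x)+\nu\Delta\le\Delta/(80d^2),
\]
and $\bm y$ survives when $\|\bm v\|_*>\Delta/4$.

On acceptance, using the old $\Delta$ and $\bm\mu_n$, take
\[
l_n(\bm y)=f_n(\bm x)+(\bm\mu_n+[\bm d_n])^\top(\bm y-\bm x)-\nu\Delta/N .
\]
On $\mathcal K$ we have $l_n\le f_n$ and $\sum_nl_n\ge F(\bm x)-\Delta/4-\nu\Delta\ge F(\bm x)-\Delta/2$. This restores (ii).

\emph{Counting.} Suppose there have been $j$ acceptances and $c$ cuts. Then $\nu\Delta=2^{-j}V$. By convexity and (i), $\mathcal K$ contains $\bt^*+2^{-j}(\Theta-\bt^*)$. So \eqref{eq:vol} gives $0.9^c\ge2^{-jd}$, whence $c\le7jd$ and $i=c+j\le8jd$. Evaluating (ii) at $\bt^*$ gives $F(\bm\vartheta)-F^*\le\Delta=160d^2V2^{-j}$.
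\end{proof}

\subsection{An Explicit Link}
Now put $\alpha=\min\{1,s/(4\lambda)\}$. To add vectors $\bm\beta_n\in\{0,1\}^d$, use $\lceil\lambda/(p\alpha)\rceil$ rounds. Each round is publicly and independently marked with probability $\alpha$. In the first marked round with $n\in\mathcal B^t$, device $n$ sends
\[
\bm x_n^t=\frac{\gamma}{h_n^t}\sqrt{\frac{P_0}{\alpha d}}\;\bm\beta_n .
\]
It is silent otherwise, so the power constraint holds.

At most $N$ rounds carry a signal, and the server knows which. It rescales and rounds the real part of each such output, and adds the results. The rescaled noise has variance $\alpha/(2s)\le1/(8\lambda)$, so each rounding errs with probability at most $2e^{-\lambda}$. A device fails to transmit with probability at most $e^{-\lambda}$. The integer sum is thus wrong with probability at most $3Nde^{-\lambda}$.

Repeating this for each binary digit of a query gives a link with
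\[
W\le\frac{16\lambda^2}{15p\alpha},\qquad\delta\le3\lambda Nde^{-\lambda}.
\]
Since $Nd=2^{\lambda/5}/8$, $\lambda\ge15$ and $q>6400$, we have $(Q+1)\delta+1/q\le1/12$. Also $(Q+1)W\le\tau/72$. Lemma~\ref{lem:rewind} applies with $\eta=1/4$ and $M\ge72T/\tau-1$. It provides $\lceil M/2\rceil$ correct steps with probability at least $1-e^{-M/12}$.

\subsection{The Scheme}
Let $i=\lfloor M/6\rfloor$. If $i=0$, any output in $\Theta$ satisfies \eqref{eq:finite}. Otherwise run the following sum protocol of $3i$ steps.
\begin{enumerate}
\item Run Lemma~\ref{lem:cut} for $i$ steps to obtain $\bm\vartheta$.
\item Run Section~\ref{sec:alg} with $k=d$ and $K=iQ$. Project its output onto $\Theta$ to obtain $\bm\vartheta'$.
\item Add the first $i$ digits, in base $\lfloor q/N\rfloor\ge6400N$, of the numbers $(f_n(\bm\vartheta')-f_n(\bm\vartheta)+V)/(3V)\in[0,1)$. This determines $F(\bm\vartheta')-F(\bm\vartheta)$ within $V2^{-i}$. Output the point that appears better.
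\end{enumerate}
The output always lies in $\Theta$, so its gap is at most $V$. With correct answers, its gap exceeds the smaller of the two gaps by at most $V2^{-i}$. Using $i\ge(M-5)/6$,
\begin{align*}
\mathbb E[F(\hat\bt^T)]-F^*&\le161d^2V2^{-i/(8d)}+Ve^{-M/12}\\
&\le175d^2Ve^{-M/(72d)}\\
&\le180d^2Ve^{-T/(d\tau)}.
\end{align*}

Now let the instance be regular. We have $\beta<1/700$ and $Q\ge2$, and the finite convex function $F$ is Lipschitz on $\Theta$. So Lemma~\ref{lem:newton} gives $F(\bm\vartheta')-F^*\le V2^{-i}$ for large $T$, when the answers are correct. The expected gap is then at most $2V2^{-i}+Ve^{-M/12}=O(Ve^{-6T/\tau})$. This is at most $Ve^{-T/\tau}$ for large $T$. \qed

\end{document}
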